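# Bundle Methods with Sharp Iteration Counts for Every Modulus of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The bundle method for regularized risk minimization (BMRM) of Teo, Vishwanathan, Smola and Le reaches precision $\epsilon$ in $O(1/\epsilon)$ steps for Lipschitz risks, and in $O(\kappa\log(1/\epsilon))$ steps for smooth problems of condition number $\kappa$. We replace both bounds by one explicit quantity $N(\epsilon)$, defined for a general modulus of smoothness. A stabilized BMRM certifies precision $\epsilon$ after $(1+\delta)N(\epsilon)$ steps, and every deterministic method needs $(1-\delta)N(\epsilon)$ steps, in both cases up to additive polylogarithmic terms. This determines the optimal leading constant for every Hölder exponent between zero and one, and for risks that are simultaneously Lipschitz and smooth. We also show that the existing BMRM with line search needs only $O(\sqrt\kappa\log(1/\epsilon))$ steps if its parameter is chosen well, and $O(\kappa^{2/3}\log(1/\epsilon))$ steps if the parameter is set to zero.

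**Keywords:** optimization, bundle methods, regularized risk minimization, modulus of smoothness, oracle complexity, line search

## 1. Introduction

Training a support vector machine, a logistic regression model or a conditional random field amounts to solving

$$\min_w J(w):=\lambda\Omega(w)+R(w),\qquad R(w):=\frac1m\sum_{i=1}^m l(x_i,y_i,w),\tag{1}$$

with a convex loss $l$ and a convex regularizer $\Omega$. The regularizer is known explicitly, whereas each evaluation of the risk $R$ and a subgradient takes a pass over the data. We therefore count evaluations.

Suppose that the subgradients of $R$ have norm at most $G$, and that the Fenchel dual $\Omega^*$ has curvature at most $H^*$. Put $\sigma:=\lambda/H^*$. Teo et al. (2010, Theorem 5) show that BMRM stops after $8G^2/(\sigma\epsilon)$ steps, plus a logarithmic term. If in addition the Hessian of $J$ is bounded by $H$, the leading term of their bound is $4\kappa\log(H/2\epsilon)$, where $\kappa:=H/\sigma$.

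Accelerated methods reduce $\kappa$ to $\sqrt\kappa$, and the optimal orders of magnitude are also known for the Hölder classes between these two cases (see Section 4). Our question is the actual number of steps. We describe the smoothness of $R$ by a modulus $\omega$ and give a formula $N(\epsilon)$ in terms of $\sigma$, $G$ and $\omega$. We then prove upper and lower bounds that both have leading term $N(\epsilon)$, with error terms uniform in $\omega$. The upper bound is attained by a bundle method which accepts any strongly convex regularizer and certifies its output with the same lower bound as BMRM. Unlike BMRM, it needs the problem constants. We therefore also give an improved rate for an algorithm that needs none, namely BMRM with line search.

Section 2 presents the algorithms and their rates. Section 3 deals with implementation, Section 4 with earlier work, and Section 5 with the limits of the results. The longer proofs are in Appendix A.

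### 1.1 Notation

The norm is Euclidean and $[n]:=\{1,\dots,n\}$. We write $h:=\lambda\Omega$. Throughout, $h$ is closed, proper and $\sigma$-strongly convex, which is the global form of the curvature bound on $\Omega^*$. The risk $R:\mathbb R^d\to\mathbb R$ is convex, and all its subgradients have norm at most $G$. Constants hidden in $O(\cdot)$ in the proofs are absolute.

## 2. Bundle Methods

An evaluation at $v_t$ returns $R(v_t)$ and some $a_t\in\partial R(v_t)$. The first $t$ evaluations give the lower bounds

$$\ell_t(w):=R(v_t)+\langle a_t,w-v_t\rangle,\qquad R_t^{\rm CP}:=\max_{i\in[t]}\ell_i\le R,\qquad J_t:=h+R_t^{\rm CP}\le J.$$

For any $w$, the gap $J(w)-\min J_t$ is a computable upper bound on the error of $w$.

### 2.1 BMRM and BMRM with Line Search

BMRM computes $w_t:=\operatorname{argmin}J_t$ and evaluates next at $v_{t+1}=w_t$. Its gap is $\epsilon_t:=\min_{0\le i\le t}J(w_i)-J_t(w_t)$.

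BMRM with line search (Teo et al., 2010, Algorithm 3) generalizes a method of Franc and Sonnenburg (2008). It also computes the minimizer $w_t^b$ of $J$ on the line through $w_{t-1}^b$ and $w_t$, and evaluates next at

$$v_{t+1}=(1-\theta)w_t^b+\theta w_t.$$

Its gap is $\epsilon_t:=J(w_t^b)-J_t(w_t)$. Teo et al. take $\theta\in(0,1]$. For smooth risks we also allow $\theta=0$.

### 2.2 Moduli of Smoothness

**Definition 1 (Modulus)** *A modulus is a convex function $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that $r\mapsto\omega(\sqrt r)$ is concave. The risk has modulus $\omega$ if*

$$R(w')\le R(w)+\langle a,w'-w\rangle+\omega(\|w'-w\|)\quad\text{for all }w,w'\text{ and }a\in\partial R(w).\tag{2}$$

*The dual modulus is $F(u):=\sup_{r\ge0}\,[r\sqrt{2u}-\omega(r)]$ for $u\ge0$.*

| Assumption | $\omega(r)$ | $F(u)$ |
|---|---|---|
| none beyond $G$ | $2Gr$ | $0$ if $u\le2G^2$, otherwise $\infty$ |
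| Hölder gradient, $0<\nu<1$ | $Mr^{1+\nu}/(1+\nu)$ | $\frac{\nu}{1+\nu}M^{-1/\nu}(2u)^{(1+\nu)/(2\nu)}$ |
| Hessian at most $H$ | $Hr^2/2$ | $u/H$ |
| smooth up to small kinks | $Mr+Hr^2/2$ | $\max(0,\sqrt{2u}-M)^2/(2H)$ |

The first and third rows are the two cases of Teo et al. (2010). We write $F'$ for the left derivative, with $F'=\infty$ wherever $F=\infty$.

**Lemma 2** *$F$ is closed, convex, nondecreasing and finite near $0$, and $F(0)=0$. If $R$ has modulus $\omega$, every affine $\ell\le R$ with slope $a$ satisfies*

$$R(w')-\ell(w')\ge F\big(\tfrac12\|a-a'\|^2\big)\quad\text{for all }w'\text{ and }a'\in\partial R(w').\tag{3}$$

*Conversely, if (3) holds for all linearizations $\ell$ of $R$, then $R$ has modulus $\omega$.*

**Proof** By concavity, $\omega(r)$ is an infimum of functions $Lr^2/2+c$ with $L>0$. Hence $F$ is a supremum of functions $u/L-c$. It is finite near $0$ because $\omega(r)\ge\omega(1)r$ for $r\ge1$.

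For (3), optimize over $z$ in $\ell(w')+\langle a,z\rangle\le R(w'+z)\le R(w')+\langle a',z\rangle+\omega(\|z\|)$. Conversely, (3) for the linearization at $w'$, evaluated at $w$, gives

$$R(w')-R(w)-\langle a,w'-w\rangle\le\langle a'-a,w'-w\rangle-F\big(\tfrac12\|a-a'\|^2\big)\le\omega(\|w'-w\|).\qquad\blacksquare$$

### 2.3 Stabilized BMRM

A *schedule* of length $n$ consists of weights $0=A_0<A_1<\dots<A_n=1$, with increments $\alpha_t:=A_t-A_{t-1}$, and positive numbers $\gamma_0,\dots,\gamma_n$ such that

$$\gamma_0=A_1,\qquad \alpha_t^2\le A_{t-1}(2-A_{t-1})(\gamma_{t-1}+\gamma_t)\quad(2\le t\le n).\tag{4}$$

For $t\in[n]$ define

$$s_t:=\frac{\alpha_t}{\gamma_{t-1}+\gamma_t},\qquad\beta_t:=\min\{\gamma_t,\ \sigma A_tF'(G^2)\},\qquad B_{t-1}:=A_t-s_t\beta_t,$$

and put $\beta_0:=0$, $s_{n+1}:=0$ and $B_n:=1$. Note that $A_{t-1}+s_t\gamma_{t-1}\le B_{t-1}\le A_t$.

**Algorithm 1** Stabilized BMRM

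1. Set $w_0=\bar w_0\leftarrow\operatorname{argmin}h$.
2. For $t=1,\dots,n$:
   - Evaluate $R$ at $v_t\leftarrow(B_{t-1}\bar w_{t-1}+s_t\beta_tw_{t-1})/A_t$ and update $R_t^{\rm CP}$.
   - Let $w_t$ minimize
     $$B_th(w)+A_tR_t^{\rm CP}(w)+\tfrac\sigma2(1-B_t)B_{t-1}\|w-\bar w_{t-1}\|^2+s_{t+1}\beta_t\Big[\langle a_t,w\rangle+\tfrac{\sigma s_t}2\|w-w_{t-1}\|^2\Big].$$
   - Set $\bar w_t\leftarrow\big(B_{t-1}\bar w_{t-1}+(B_t-B_{t-1})w_t\big)/B_t$.
3. Return $\bar w_n$ and the gap $\epsilon_n:=J(\bar w_n)-J_n(w_n)$.

At $t=n$ the stabilizing terms vanish, so $w_n$ minimizes $J_n$, as in BMRM. Reporting the gap takes one further evaluation.

### 2.4 Convergence Analysis

We prove three kinds of results:

(a) With a suitable schedule, Algorithm 1 needs about $N(\epsilon)$ steps.

(b) No deterministic method needs appreciably fewer.

(c) A line search improves the dependence of BMRM on $\kappa$ by a power.

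Condition (4) contains two gains over the usual analysis of averaging methods. The factor $2-A_{t-1}$ appears because the proximal term at $\bar w_{t-1}$ is paid for by the strong convexity of $h$ along the averaging step. The sum $\gamma_{t-1}+\gamma_t$ appears because each use of (3) serves two consecutive steps. The following theorem is the basis of (a).

**Theorem 3** *Let $R$ have modulus $\omega$. For every schedule, Algorithm 1 satisfies*

$$\epsilon_n\le\sum_{t=0}^n\Lambda(A_t,\gamma_t),\qquad\Lambda(A,\gamma):=\max_{0\le u\le G^2}\Big[\frac{\gamma u}\sigma-AF(u)\Big],$$

*where $\Lambda(0,\gamma):=\gamma G^2/\sigma$.*

To state what a good schedule achieves, define

$$P(E,\varphi):=\Big(\frac2\sigma\max_{0\le u\le G^2}u\big[E-(1-\cos\varphi)F(u)\big]\Big)^{1/2},$$

$$N(\epsilon):=\sup_{E>0}\frac1E\Big(\int_0^{\pi/2}P(E,\varphi)\,d\varphi-\epsilon\Big),\qquad\Gamma:=\ln\Big(3+\frac{G^2}{\sigma\epsilon}\Big).\tag{5}$$

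In the next two theorems, $\epsilon>0$ and $\delta\in(0,1)$ are arbitrary, and $C_\delta$ depends on $\delta$ alone.

**Theorem 4** *There is a schedule of length*

$$n\le(1+\delta)N(\epsilon)+C_\delta\Gamma$$

*with which Algorithm 1 achieves $\epsilon_n\le\epsilon$ for every $\sigma$-strongly convex $h$ and every risk with subgradient bound $G$ and modulus $\omega$.*

**Theorem 5** *Let $h=\frac\sigma2\|\cdot\|^2$. Suppose that a deterministic method finds a point with $J(w)\le\min J+\epsilon$ from $n$ evaluations, in every dimension, for every risk with subgradient bound $G$ and modulus $\omega$, whichever subgradients are returned. Then*

$$n\ge(1-\delta)N(\epsilon)-C_\delta\Gamma^2.$$

The optimal number of steps is therefore $(1+o(1))N(\epsilon)$ along any sequence of problem classes and precisions with $N(\epsilon)/\Gamma^2\to\infty$. The formula can be evaluated in the standard cases.

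**Corollary 6** *For every modulus, $N(\epsilon)\le\pi^2G^2/(8\sigma\epsilon)$. Moreover:*

*(i) If $\omega(r)=Mr^{1+\nu}/(1+\nu)$ with $0<\nu<1$, then as $\epsilon\to0$ both $N(\epsilon)$ and the optimal number of steps are asymptotic to*

$$\left[M^2\Big(\frac{I_\nu^2}{2\sigma}\Big)^{1+\nu}\Big(\frac{1-\nu}{2(1+\nu)\epsilon}\Big)^{1-\nu}\right]^{\frac1{1+3\nu}},\qquad I_\nu:=\int_0^{\pi/2}(1-\cos\varphi)^{-\frac\nu{1+\nu}}d\varphi.\tag{6}$$

*(ii) If $\omega(r)=Hr^2/2$, then $N(\epsilon)/\sqrt\kappa$ is a positive function of $x:=G^2/(\sigma\epsilon\sqrt\kappa)$ alone, and*

$$\tfrac12\sqrt\kappa\,(\ln x-3)\le N(\epsilon)\le\tfrac12\sqrt\kappa\,\ln(1+8x).$$

Compared with the smooth bound of Teo et al. (2010), part (ii) replaces $4\kappa$ by $\frac12\sqrt\kappa$. Formula (5) also gives the optimal constant when $\kappa\to\infty$ with $x$ fixed. This is the transition from sublinear to linear convergence, where both $G$ and $H$ matter. In part (i), optimality refers to the class defined by (2), which contains the risks with an $M$-Hölder gradient.

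We turn to the algorithms of Section 2.1.

**Theorem 7** *Let $R$ have modulus $Hr^2/2$, with $\kappa=H/\sigma\ge1$. For $t\ge1$, BMRM with line search satisfies*

$$\epsilon_{t+1}\le\Big(1-\frac1{\max\{1/\theta,\ 1+\kappa\theta\}}\Big)\epsilon_t\qquad\text{if }0<\theta\le1,\tag{7}$$

$$\epsilon_{t+\lceil\kappa^{1/3}\rceil}\le\Big(1-\frac1{9\kappa^{1/3}}\Big)\epsilon_t\qquad\text{if }0\le\theta\le\tfrac12\kappa^{-1/3}.\tag{8}$$

The gap thus halves every $O(\sqrt\kappa)$ steps for $\theta=\kappa^{-1/2}$. For $\theta=0$, which requires no constants, it halves every $O(\kappa^{2/3})$ steps. Neither rate holds without the line search.

**Proposition 8** *For every integer $T\ge1$ there are a risk with modulus $7Tr^2/2$ and a starting point for which BMRM, with $h=\frac12\|\cdot\|^2$, has $\epsilon_T\ge\frac34\epsilon_1>0$.*

## 3. Implementation Issues

### 3.1 Limited Memory

The optimality condition for $w_t$ selects a subgradient of $R_t^{\rm CP}$ at $w_t$, and hence an aggregate linearization. We may replace $R_t^{\rm CP}$ by this single affine function before adding $\ell_{t+1}$. The function $\Phi_t$ in Lemma 9 keeps its minimizer, its minimum and its strong convexity. Theorems 3 and 4 therefore hold with bundle size two.

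### 3.2 Subproblems and Parallelization

The proximal terms of Algorithm 1 combine into one isotropic quadratic. For a quadratic regularizer, the subproblem is thus a quadratic program of the same size as in BMRM. The data enter only through one evaluation of $R$ per step, which can be distributed as in Teo et al. (2010). The schedule is computed in advance from scalar problems (Appendix A.2).

## 4. Related Research

Saha et al. (2009) show that BMRM can need $\Omega(1/\epsilon)$ steps. They obtain faster rates for SVMs by using more structure than evaluations of $R$ reveal. For strongly convex subgradient methods, weighted averaging gives bounds of the form $2G^2/(\sigma n)$, with $G$ bounding subgradients of the whole objective (Lacoste-Julien et al., 2012). Bach (2015) and Grimmer and Li (2023) give primal-dual versions. Zhu et al. (2026) retain the strong convexity term when averaging the output, as Lemma 9 does.

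Under Hölder smoothness, Liao and Zheng (2026) prove the rate $O(n^{-(1+\nu)/(1-\nu)})$ for bundle iterations with a fixed center, which include BMRM. The better exponent in (6) is known for accelerated methods (Nemirovski and Nesterov, 1985; Ito, 2016). Lan (2015), Nesterov (2015) and Lin and Zhang (2026) develop methods that adapt to the smoothness. Writing a modulus as an infimum of quadratics follows Devolder et al. (2014). Zoll and Grimmer (2026) optimize methods over such classes without strong convexity.

Exact complexities are known for Lipschitz convex problems (Drori and Teboulle, 2016) and smooth convex problems (Kim and Fessler, 2016; Drori, 2017). They are also known for smooth strongly convex problems under a condition on the starting point (Drori and Taylor, 2022; Taylor and Drori, 2023; Upadhyaya et al., 2026; Drori, 2026). In particular, the coefficient $\frac12\sqrt\kappa$ of $\ln(1/\epsilon)$ is not new. We know of no earlier upper and lower bounds with matching constants for intermediate Hölder exponents, for general moduli, or for a smoothness bound combined with $G$.

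Several ingredients are borrowed. Evaluating at an average and reusing the last gradient as a prediction is the optimistic form of acceleration (Wang and Abernethy, 2018; Cutkosky, 2019). Gaining a factor of two from (3) is the idea behind the method of Kim and Fessler (2016). Our lower bound uses the resisting oracle of Nemirovski and Yudin (1983), with a maximum over a simplex in the spirit of Drori (2017) and Drori and Taylor (2022).

The proof of (7) is the standard acceleration argument of Auslender and Teboulle (2006) and Lan (2015), applied to an existing algorithm. Drusvyatskiy et al. (2018) obtain the rate $\sqrt\kappa$ by combining lower models with gradient steps and two line searches. Bound (8) needs neither a gradient step nor a step size, and we are not aware of an earlier result of this kind.

## 5. Discussion and Conclusion

One formula governs the cost of regularized risk minimization from nonsmooth to smooth risks, and a bundle method attains it. The lower bound concerns deterministic methods in high dimension. It matches the upper bound only when $N(\epsilon)\gg\Gamma^2$, which excludes $\epsilon\to0$ at fixed $\kappa$. Our bounds on subgradients and curvature are global, whereas Teo et al. (2010) need them only on $\operatorname{dom}J$ and on the relevant part of the dual space. We leave open whether $N(\epsilon)$ can be attained without knowing $\omega$, and whether the exponent $2/3$ implied by (8) is tight.

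## Appendix A. Proofs

In Sections A.1–A.3 we take $\sigma=1$. This is a rescaling of $w$, which replaces $G^2$ by $G^2/\sigma$ and $F(u)$ by $F(\sigma u)$. It leaves $\Lambda$, $N$, $\Gamma$ and the algorithm unchanged.

### A.1 Proof of Theorem 3

Put $v_{n+1}:=\bar w_n$ and pick $a_{n+1}\in\partial R(v_{n+1})$. For $t\in[n]$ let

$$\xi_t:=w_t-w_{t-1},\qquad g_t:=a_{t+1}-a_t,\qquad p_t:=s_{t+1}\beta_t(a_t+s_t\xi_t).$$

Set $p_0:=0$, and note that $p_n=0$. Terms containing $A_0$ or $\beta_0$ are zero. The first lemma bounds the model from below.

**Lemma 9** $\displaystyle J_n(w_n)\ge h(\bar w_n)+\sum_{t=1}^n\Big[\alpha_t\ell_t(w_t)-\langle p_{t-1},\xi_t\rangle+\tfrac12s_t\alpha_t\|\xi_t\|^2\Big].$

**Proof** Define

$$\Phi_t(w):=B_th(w)+A_tR_t^{\rm CP}(w)+\langle p_t,w\rangle+\tfrac12B_t(1-B_t)\|w-\bar w_t\|^2.$$

Since $B_t(w_t-\bar w_t)=B_{t-1}(w_t-\bar w_{t-1})$, the subproblem of Algorithm 1 and $\Phi_t$ have the same subdifferential at $w_t$. Thus $w_t$ minimizes $\Phi_t$. This is also true for $t=0$.

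The function $\Phi_{t-1}$ is strongly convex with constant $B_{t-1}(2-B_{t-1})\ge s_t\alpha_t$. For $t\ge2$ this inequality follows from (4) and $A_{t-1}\le B_{t-1}\le1$. For $t=1$ it follows from $B_0\ge s_1\gamma_0=s_1\alpha_1$. Hence

$$\Phi_{t-1}(w_t)\ge\Phi_{t-1}(w_{t-1})+\tfrac12s_t\alpha_t\|\xi_t\|^2.$$

Let $b:=B_t-B_{t-1}\ge0$. Using $A_tR_t^{\rm CP}\ge A_{t-1}R_{t-1}^{\rm CP}+\alpha_t\ell_t$, we get

$$\Phi_t(w_t)-\Phi_{t-1}(w_t)\ge\alpha_t\ell_t(w_t)+\langle p_t-p_{t-1},w_t\rangle+b\,h(w_t)-\frac{bB_{t-1}}{2B_t}\|w_t-\bar w_{t-1}\|^2.$$

By strong convexity of $h$, the last two terms together are at least $B_th(\bar w_t)-B_{t-1}h(\bar w_{t-1})$. Now sum over $t$, using $\Phi_0(w_0)=B_0h(\bar w_0)$, $\Phi_n=J_n$, and $\sum_t\langle p_t-p_{t-1},w_t\rangle=-\sum_t\langle p_{t-1},\xi_t\rangle$. ∎

The second lemma bounds the risk from above.

**Lemma 10** $\displaystyle R(\bar w_n)\le\sum_{t=1}^n\Big[\alpha_t\ell_t(w_t)+\langle s_t\beta_ta_{t+1}-\alpha_ta_t,\xi_t\rangle-A_tF\big(\tfrac12\|g_t\|^2\big)\Big].$

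**Proof** Put $A_{n+1}:=1$ and $\alpha_{n+1}:=0$. The updates give

$$A_tv_t-A_{t-1}v_{t-1}=\alpha_tw_{t-1}+s_{t-1}\beta_{t-1}\xi_{t-1}\qquad(t\in[n+1]).$$

Apply (3) to $\ell_t$ at $v_{t-1}$ and use this identity to obtain

$$A_tR(v_t)-A_{t-1}R(v_{t-1})\le\alpha_t\ell_t(w_t)+\langle a_t,s_{t-1}\beta_{t-1}\xi_{t-1}-\alpha_t\xi_t\rangle-A_{t-1}F\big(\tfrac12\|g_{t-1}\|^2\big).$$

Summing over $t\in[n+1]$ proves the claim. ∎

**Proof [Theorem 3]** Let $\zeta_t:=s_t\xi_t$, $\zeta_{n+1}:=0$ and $\tau_t:=\gamma_t-\beta_t\ge0$, so that $\alpha_t=s_t(\beta_{t-1}+\beta_t+\tau_{t-1}+\tau_t)$. Subtract Lemma 9 from Lemma 10 and collect the terms containing each $\beta_t$. This gives

$$\begin{aligned}\epsilon_n\le{}&\sum_{t=1}^n(\tau_{t-1}+\tau_t)\Big[-\langle a_t,\zeta_t\rangle-\tfrac12\|\zeta_t\|^2\Big]\\&+\sum_{t=1}^n\beta_t\Big[\langle g_t,\zeta_t-\zeta_{t+1}\rangle-\tfrac12\|\zeta_t-\zeta_{t+1}\|^2\Big]-\sum_{t=1}^nA_tF\big(\tfrac12\|g_t\|^2\big).\end{aligned}$$

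The two brackets are at most $G^2/2$ and $\|g_t\|^2/2$, respectively. Therefore

$$\epsilon_n\le\gamma_0G^2+\sum_{t=1}^n\Big(\tau_tG^2+\sup_{u\ge0}[\beta_tu-A_tF(u)]\Big).$$

If $\beta_t=\gamma_t$, then $\tau_t=0$, and the supremum can be restricted to $u\le G^2$ because $\beta_t\le A_tF'(G^2)$. Otherwise $\beta_t=A_tF'(G^2)$, and the supremum is attained at $u=G^2$. In either case the summand is at most $\Lambda(A_t,\gamma_t)$. ∎

### A.2 Proof of Theorem 4

For $c\ge1$ we have $P(c^2E,\varphi)\ge cP(E,\varphi)$, so

$$N(\epsilon)/c\le N(c\epsilon)\le N(\epsilon).\tag{9}$$

It therefore suffices to prove Theorems 4 and 5 for small $\delta$, allowing factors $1+O(\delta)$ in both the precision and the number of steps.

Write $A:=1-\cos\varphi$. The next lemma describes the maximizers in (5).

**Lemma 11** *The maximizer $u$ in the definition of $P$ is unique and positive, and the supremum in (5) is attained at some $E$. Fix this $E$, regard $u$, $P$ and $V:=P/u$ as functions of $\varphi\in(0,\pi/2]$, and put $P_1:=P(\pi/2)$. Then:*

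*(a) $u$ and $P$ are nonincreasing, while $Au$ and $AP^2$ are nondecreasing.*

*(b) $\Lambda(A,V^2/2)=PV-E\ge0$ and $P'=-F(u)\sin\varphi/V$.*

*(c) $N(\epsilon)=\int_0^{\pi/2}d\varphi/V$ and $\epsilon=\int_0^{\pi/2}(P-E/V)\,d\varphi$.*

*(d) $\epsilon=P_1-I$, where $I:=\frac12\int_0^{\pi/2}P\tan^2(\varphi/2)\,d\varphi$. Moreover, $I\le P_1\le5\epsilon$ and $1/V\le\sqrt2G^2/\epsilon$.*

**Proof** First let $E>0$ be arbitrary. The function $u(E-AF(u))$ is closed and concave. Its left derivative is $E-Auk(u)$, where $k(u):=F(u)/u+F'(u)$ is nondecreasing and bounded near $0$. The maximizer is therefore unique and positive: it is the largest $u\le G^2$ with $Auk(u)\le E$. This gives the claims on $u$ in (a). The claims on $P$ follow from $F\ge0$ and $F(u/c)\le F(u)/c$ for $c\ge1$. Since $F'(u)\ge F(u)/u$, we also have $AF(u)\le E/2$, and hence $V^2=2(E-AF(u))/u\ge E/G^2$.

For $0<u'\le G^2$, the definition of $P$ gives

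$$u'V^2/2-AF(u')\le u'V^2/2+P^2/(2u')-E.$$

Equality holds at $u'=u$, where the right side has derivative zero. The left side is concave, so it is maximal at $u$, with value $PV-E$. This value is nonnegative because $\Lambda\ge0$.

By uniqueness of the maximizer and Danskin's theorem, $P^2/2$ is continuously differentiable in $(E,A)$, with gradient $(u,-uF(u))$. This completes (b) and shows $\partial P/\partial E=1/V\le G/\sqrt E$.

We have $P\le G\sqrt{2E}$, and $\int P\,d\varphi\to\infty$ as $E\to\infty$. The ratio in (5) is thus negative for small $E$, positive for large $E$, and tends to $0$. So it has a maximizer, and stationarity there is (c).

Finally, $E=PV/2+AF(u)$ and (b) give $P-E/V=P/2+P'\tan(\varphi/2)$. Integration by parts yields $\epsilon=P_1-I$. By (a), $P\tan^2(\varphi/2)\le AP\le P_1$. Hence $I\le\pi P_1/4$ and $P_1\le5\epsilon$. The bound on $1/V$ follows from $\epsilon\le P_1\le G\sqrt{2E}$. ∎

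Both theorems discretize the integrals in (c). Put $\varphi_{\min}:=\delta\exp(-\Gamma)$ and $\Gamma':=\ln(2/\varphi_{\min})=\Gamma+\ln(2/\delta)$. Given $0<\rho\le\delta$ and $\vartheta\in[\frac12,2]$, let

$$\Delta(\varphi):=\min\{\vartheta V(\varphi),\ \rho\varphi\}.$$

Starting at $\pi/2$, repeatedly cut off the *cell* $[\varphi-\Delta(\varphi),\varphi]$. Stop after the first cell whose right endpoint is at most $\varphi_{\min}$. This happens eventually, since $V$ is bounded below. Call a cell *full* if $\Delta=\vartheta V$ at its right endpoint, and *short* otherwise.

**Lemma 12** *On each cell, $A$, $\sin\varphi$, $u$, $P$, $V$ and $\Delta$ vary by a factor $1+O(\rho)$. The sum of $\Delta(\varphi)/\varphi$ over all right endpoints is at most $\Gamma'$. There are at most $\Gamma'/\rho$ short cells, and the number of full cells is*

$$(1+O(\rho))N(\epsilon)/\vartheta+O(\Gamma'/\rho).$$

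**Proof** The first claim is elementary for $A$ and $\sin\varphi$, and follows for the others from Lemma 11(a). The sum is at most the integral of $1/\varphi$ over $[(1-\rho)^2\varphi_{\min},\pi/2]$, which is at most $\Gamma'$. Each short cell contributes $\rho$ to it.

The integral of $1/V$ is $(1+O(\rho))\vartheta$ over a full cell and $O(1)$ over a short cell. Over $(0,\varphi_{\min}]$ it is at most $1$, by Lemma 11(d). Lemma 11(c) now gives the count. ∎

**Proof [Theorem 4]** Take $\rho=\delta$. Let $\varphi_1<\dots<\varphi_n=\pi/2$ be the right endpoints of all cells, and let $\Delta_t:=\Delta(\varphi_t)$. Set

$$A_t:=1-\cos\varphi_t,\qquad\gamma_t:=\tfrac12(1+C_1\delta)\Delta_t^2\quad(t\in[n]),\qquad\gamma_0:=A_1.$$

For $t\ge2$ we have $\alpha_t\le\Delta_t\sin\varphi_t$ and $A_{t-1}(2-A_{t-1})=\sin^2\varphi_{t-1}$. By Lemma 12, condition (4) holds for an absolute constant $C_1$, whatever $\vartheta$ is.

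Next choose $\vartheta=1-C_2\delta$, with $C_2$ absolute, so that $(1+C_1\delta)\Delta_t\le V$ throughout cell $t$. On that cell $2\gamma_t\le\Delta_tV\le V^2$. The function $\Lambda$ is nonincreasing in $A$, convex in $\gamma$, and zero at $\gamma=0$. Hence, at every point of the cell,

$$\Lambda(A_t,\gamma_t)\le\frac{2\gamma_t}{V^2}\Lambda(A,V^2/2)\le\Delta_t\,(P-E/V).$$

Average over the cell and sum over $t$. Lemma 11(b) and (c) give $\sum_{t\ge1}\Lambda(A_t,\gamma_t)\le\epsilon$. Also $\gamma_0G^2\le\varphi_{\min}^2G^2\le\delta\epsilon$. So Theorem 3 yields $\epsilon_n\le(1+\delta)\epsilon$, while Lemma 12 yields $n\le(1+O(\delta))N(\epsilon)+O(\Gamma'/\delta)$. ∎

### A.3 Proof of Theorem 5

We use a risk whose curvature differs from one coordinate to the next. Jensen's inequality for $F$ will show that it has the required modulus.

**Lemma 13** *For $j\in[n+1]$ let $z_j\ge0$ and $0<c_j\le G$, with $F_j:=F(c_j^2)<\infty$, and put $q_j:=F_j/c_j^2$. Suppose that $\eta_1,\dots,\eta_n\ge0$ satisfy*

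$$c_jz_j-c_{j+1}z_{j+1}\ge\eta_jz_j+F_j\qquad(j\in[n]).\tag{10}$$

*Let $S^2:=\sum_{j\le n}(\eta_j/c_j)^2$. For every deterministic method with $n$ evaluations, there is a risk on $\mathbb R^{2n+2}$ with subgradient bound $G$ and modulus $\omega$ on which its error is at least*

$$\frac1{(1+S)^2}\Big[c_{n+1}z_{n+1}-\tfrac12(z_{n+1}^2+F_{n+1})-\tfrac12\sum_{j\le n}\big(z_j-(1+q_j)\eta_j\big)^2\Big].\tag{11}$$

**Proof** Let $e_1,\dots,e_{n+1}$ be orthonormal vectors, to be chosen below, and put $\eta_{n+1}:=0$. For $p$ in the probability simplex on $[n+1]$ define

$$a^{(i)}(p):=c_ip_i+\eta_i\sum_{j>i}p_j,\qquad a(p):=\sum_ia^{(i)}(p)e_i,\qquad b_j:=-\sum_{i<j}F_i,$$

$$R_0(w):=\max_p\Big[\langle a(p),w\rangle+\sum_jp_jb_j-\tfrac12\sum_iq_ia^{(i)}(p)^2\Big].$$

The risk is $R(w):=R_0((1+S)w)/(1+S)^2$. Errors for $J$ are those for $J^0:=\frac12\|\cdot\|^2+R_0$ at the rescaled point, divided by $(1+S)^2$.

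*Membership in the class.* The subgradients of $R_0$ at $w$ are the vectors $a(p)$ with $p$ a maximizer. Their norm is at most $(1+S)G$, so $R$ has subgradient bound $G$.

Let $p$ and $p'$ be maximizers at two points, and put $D_i:=a^{(i)}(p)-a^{(i)}(p')$. The maximand is a concave quadratic in $p$. Therefore $R_0$ at one point exceeds its linearization from the other by at least $\frac12\sum_iq_iD_i^2$.

Since $\|p-p'\|\le\sqrt2$ and $|\sum_{j>i}(p_j-p_j')|\le1$, the weights $t_i:=D_i^2/(2(1+S)^2c_i^2)$ sum to at most $1$. Convexity and $F(0)=0$ give

$$F\Big(\frac{\|a(p)-a(p')\|^2}{2(1+S)^2}\Big)=F\Big(\sum_it_ic_i^2\Big)\le\sum_it_iF_i=\frac{\sum_iq_iD_i^2}{2(1+S)^2}.$$

This is (3) for the linearizations of $R$. By Lemma 2, $R$ has modulus $\omega$.

*Choice of the directions.* Suppose that $w\perp e_i$ for all $i\ge t$. Given $p$, move the mass $r:=\sum_{j>t}p_j$ to index $t$. The coordinates $a^{(i)}$ with $i<t$ are unchanged, and so is $\langle a(p),w\rangle$. The coordinates with $i>t$ become zero. The penalty in coordinate $t$ grows by at most $\frac12F_t[(p_t+r)^2-p_t^2]\le F_tr$, while $\sum_jp_jb_j$ grows by at least $F_tr$. Hence some maximizer is supported on $[t]$, and the value and a subgradient can be computed from $e_1,\dots,e_t$.

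We choose $e_t$ after the $t$-th query, orthogonal to all queries so far and to the earlier directions. We choose $e_{n+1}$ last, orthogonal also to the output. Dimension $2n+2$ suffices, and all answers are valid for the final risk.

*The error.* For $w\perp e_{n+1}$, put all mass on $n+1$ and minimize over $w$. This gives

$$J^0(w)\ge b_{n+1}-\tfrac12F_{n+1}-\tfrac12\sum_{i\le n}(1+q_i)\eta_i^2.$$

At $w=-\sum_iz_ie_i/(1+q_i)$, completing the square in each coordinate gives

$$J^0(w)\le\sum_{i\le n+1}\frac{z_i^2}{2(1+q_i)}+\max_j\Big[b_j-c_jz_j-\sum_{i<j}\eta_iz_i\Big].$$

By (10), the maximum is attained at $j=n+1$. Subtracting the two bounds and using $1+q_i\ge1$ yields (11). ∎

**Proof [Theorem 5]** We may assume $N(\epsilon)\ge1+\Gamma'/\delta$, since otherwise the claim is trivial for large $C_\delta$. By Lemma 11, $E/V\le P\le P_1/\sqrt A=O(\epsilon/\varphi)$. Integrating over $[\varphi_{\min},\pi/2]$ gives $E(N(\epsilon)-1)=O(\epsilon\Gamma')$. Hence $E=O(\delta\epsilon)$.

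Use the cells with $\rho:=\delta^2/\Gamma'$ and $\vartheta:=1+C_3\rho$. List the full cells in increasing order as $[\varphi_j^-,\varphi_j]$, $j\in[n]$. By Lemma 12,

$$n\ge(1-O(\delta))N(\epsilon)-O\big((\Gamma'/\delta)^2\big).$$

Put $\varphi_{n+1}^-=\varphi_{n+1}:=\pi/2$ and $Y:=P/\sin\varphi$, and choose

$$c_j:=\sqrt{u(\varphi_j)},\qquad z_j:=\frac{Y(\varphi_j^-)}{c_j},\qquad\eta_j:=\frac{z_j\cos\varphi_j}{1+q_j}.$$

We first verify (10). Lemma 11(b) gives $-Y'=\big(Y^2\cos\varphi/u+F(u)\big)/V$. Both $\cos\varphi$ and $F(u)$ are nonincreasing, so Lemma 12 implies

$$Y(\varphi_j^-)-Y(\varphi_j)\ge(1-O(\rho))\,\vartheta\,(z_j^2\cos\varphi_j+F_j).$$

Since $Y(\varphi_{j+1}^-)\le Y(\varphi_j)$, a sufficiently large absolute constant $C_3$ ensures (10).

Next, on a full cell $\eta_j/c_j\le z_j/c_j=O(\Delta(\varphi_j)/\varphi_j)$. The ratios $\Delta(\varphi_j)/\varphi_j$ are at most $\rho$ and sum to at most $\Gamma'$. Thus $S^2=O(\rho\Gamma')=O(\delta^2)$.

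It remains to estimate (11). We have $c_{n+1}z_{n+1}=P_1$ and $\frac12z_{n+1}^2=E-F_{n+1}$. Also $z_j-(1+q_j)\eta_j=A(\varphi_j)z_j$, and $A^2Y^2/u=PV\tan^2(\varphi/2)$. A full cell has length $\vartheta V(\varphi_j)\ge V(\varphi_j)$, so

$$\tfrac12\sum_{j\le n}A(\varphi_j)^2z_j^2\le(1+O(\rho))I.$$

By Lemma 11(d), the error after $n$ evaluations is at least

$$(1+S)^{-2}\big[P_1-E-(1+O(\rho))I\big]\ge(1-O(\delta))\epsilon.$$

Together with (9), this proves the theorem. ∎

### A.4 Proof of Corollary 6

Substituting $P\le G\sqrt{2E/\sigma}$ into (5) and maximizing over $E$ gives the first claim.

For (i), let $g:=(1+3\nu)/(2+2\nu)$. Without the constraint $u\le G^2$, the maximizer satisfies $AF(u)=\nu E/((1+\nu)g)$, and

$$P=(2\sigma)^{-1/2}M^{1/(1+\nu)}(E/g)^gA^{-\nu/(1+\nu)}.$$

The integral of $P$ is then $Q(E/g)^g$, where $Q:=M^{1/(1+\nu)}I_\nu/\sqrt{2\sigma}$. The supremum in (5) is attained at $Q(E/g)^g=\epsilon/(1-g)$. It equals $Q^{1/g}((1-g)/\epsilon)^{(1-g)/g}$, which is (6).

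The constraint can only decrease $P$. As $E\to0$, it is active only on an interval of angles shrinking to $0$. Since $I_\nu<\infty$, it changes the integral by a factor tending to $1$. Thus $N(\epsilon)$ is asymptotic to (6). This grows as a power of $1/\epsilon$, so Theorems 4 and 5 match.

For (ii), the substitutions $u\to G^2u$ and $E\to G^2E/H$ show that $N(\epsilon)/\sqrt\kappa$ depends only on $x$. We have $P\le E\sqrt\kappa/(2\sin(\varphi/2))$, with equality if $A\ge EH/(2G^2)$. A primitive of $1/(2\sin(\varphi/2))$ is $\ln\tan(\varphi/4)$. Use this bound above an angle $\varphi_0$, and $P\le G\sqrt{2E/\sigma}$ below it, to get

$$N(\epsilon)/\sqrt\kappa\le\tfrac12\varphi_0^2x+\ln\big(4\tan(\pi/8)/\varphi_0\big).$$

For $x\ge\frac12$, the choice $\varphi_0=x^{-1/2}$ gives at most $\frac12\ln(8x)$. For $x<\frac12$, use $\pi^2x/8\le\frac12\ln(1+8x)$.

For the lower bound we may assume $x\ge1$. Take $E=\epsilon/\sqrt\kappa$ and integrate only over $\sin(\varphi/2)\ge1/(2\sqrt x)$. This gives

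$$N(\epsilon)/\sqrt\kappa\ge\ln\big(2\sqrt x\tan(\pi/8)\big)-1\ge\tfrac12(\ln x-3).\qquad\blacksquare$$

### A.5 Proof of Theorem 7

Let $f_t:=J(w_t^b)$, which is nonincreasing, and $\mu_t:=J_t(w_t)$. For $t'\ge t$ we have $J_{t'}\ge J_t$, so strong convexity gives

$$\tfrac\sigma2\|w_{t'}-w_t\|^2\le\mu_{t'}-\mu_t.\tag{12}$$

The point $(1-\theta)w_t^b+\theta w_{t+1}$ lies on the next search line and differs from $v_{t+1}$ by $\theta(w_{t+1}-w_t)$. By (2), convexity of $h+\ell_{t+1}$, and (12),

$$f_{t+1}\le(1-\theta)f_t+\theta\mu_{t+1}+\kappa\theta^2(\mu_{t+1}-\mu_t).$$

Equivalently, $\theta\epsilon_t\le(f_t-f_{t+1})+(\theta+\kappa\theta^2)(\mu_{t+1}-\mu_t)$. This proves (7).

For (8), put $g_t:=\nabla R(w_t^b)$ and $\phi_t(w):=h(w)+R(w_t^b)+\langle g_t,w-w_t^b\rangle$. Since $R$ is differentiable, $w_t^b$ also minimizes $\phi_t$ on the search line. Thus $\phi_t(w_t)\ge f_t$ and $\phi_t(w_{t-1}^b)\ge f_t$. The latter and (3) give

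$$\|g_t-g_{t-1}\|^2\le2H(f_{t-1}-f_t).\tag{13}$$

We claim that

$$\phi_t(w_{t+1})\le\mu_{t+1}+\kappa\theta(\mu_{t+1}-\mu_t).\tag{14}$$

For $\theta=0$ this holds because $\phi_t\le J_{t+1}$. For $0<\theta\le\frac12$, let $\psi$ be $\ell_{t+1}$ minus the linearization of $R$ at $w_t^b$. This affine function has slope $e:=a_{t+1}-g_t$ and is nonnegative at $v_{t+1}$. Adding two instances of (3) gives $\langle e,v_{t+1}-w_t^b\rangle\ge\|e\|^2/H$, so $\langle e,w_t-v_{t+1}\rangle\ge\|e\|^2/(2\theta H)$. Hence

$$\psi(w_{t+1})\ge\frac{\|e\|^2}{2\theta H}+\langle e,w_{t+1}-w_t\rangle\ge-\frac{\theta H}2\|w_{t+1}-w_t\|^2.$$

Now $\phi_t+\psi\le J_{t+1}$ and (12) give (14).

Fix $t$ with $\epsilon_t>0$. Let $k:=\lceil\kappa^{1/3}\rceil$, $D_f:=f_t-f_{t+k}$, $D_\mu:=\mu_{t+k}-\mu_t$ and $D:=D_f+D_\mu=\epsilon_t-\epsilon_{t+k}$. By (14) and summation by parts,

$$\begin{aligned}k(\epsilon_t-D)-\kappa\theta D&\le\sum_{i=t}^{t+k-1}\big[\phi_i(w_i)-\phi_i(w_{i+1})\big]\\&=\phi_t(w_t)-\phi_t(w_{t+k})+\sum_{i=t+1}^{t+k-1}\langle g_i-g_{i-1},w_i-w_{t+k}\rangle.\end{aligned}$$

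By (12), (13) and Cauchy–Schwarz, the last sum is at most $2\sqrt{\kappa kD_fD_\mu}\le\sqrt{\kappa k}\,D$.

Optimality of $w_t$ provides an affine $\hat\ell\le R$, with slope $\hat a$, such that $h+\hat\ell$ attains its minimum $\mu_t$ at $w_t$. Then $R(w_t^b)-\hat\ell(w_t^b)\le\epsilon_t$, so (3) gives $\|g_t-\hat a\|^2\le2H\epsilon_t$. Therefore

$$\phi_t(w_t)-\phi_t(w_{t+k})\le\langle g_t-\hat a,w_t-w_{t+k}\rangle\le2\sqrt{\kappa\epsilon_tD}.$$

Altogether,

$$k(\epsilon_t-D)\le2\sqrt{\kappa\epsilon_tD}+(\sqrt{\kappa k}+\kappa\theta)D.$$

Suppose $D<\epsilon_t/(9\kappa^{1/3})$. Dividing by $\kappa^{1/3}\epsilon_t$ and using $k\le2\kappa^{1/3}$ would give $\frac89\le\frac23+\frac{\sqrt2+1/2}9$, which is false. This proves (8). ∎

### A.6 Proof of Proposition 8

We use the interpolation theorem of Taylor et al. (2017). Finitely many points $w_i$, values $r_i$ and gradients $g_i$ come from a convex function with $H$-Lipschitz gradient if and only if

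$$r_i-r_j-\langle g_j,w_i-w_j\rangle\ge\|g_i-g_j\|^2/(2H)\quad\text{for all }i,j.$$

Let $e_1,\dots,e_T$ be orthonormal and $e_0:=0$. Take $w_0:=-2\sum_ie_i$, $r_0:=0$ and $g_0:=0$. For $t\in[T]$ take

$$w_t:=-\sum_{i<t}e_i,\qquad r_t:=2T,\qquad g_t:=T(2e_t-e_{t-1}).$$

For $t\ge1$, the linearization at $w_t$ equals $0$ at $w_s$ if $s>t$, equals $T$ if $1\le s<t$, and is at most $-T$ at $w_0$. All linearization errors between distinct points are therefore at least $T$, while $\|g_i-g_j\|^2\le14T^2$. So a risk with $H=7T$ interpolates these data.

For $s\in[T]$, all earlier linearizations vanish at $w_s$, and

$$-w_s=\sum_{t=1}^{s-1}\frac{1-2^{t-s}}T\,g_t.$$

The coefficients are nonnegative and sum to at most $1$, and the remaining weight can be put on $g_0=0$. Thus $w_s$ minimizes $J_s$, and BMRM started at $w_0$ visits these points. Since $\min_{i\le s}J(w_i)=2T$ and $J_s(w_s)=(s-1)/2$, its gap is $\epsilon_s=2T-(s-1)/2$. ∎

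## References

A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16, 2006.

F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25, 2015.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In *ICML*, 2019.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 39, 2017.

Y. Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360, 2026.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022.

Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Mathematical Programming*, 160, 2016.

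D. Drusvyatskiy, M. Fazel, and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM Journal on Optimization*, 28, 2018.

V. Franc and S. Sonnenburg. Optimized cutting plane algorithm for support vector machines. In *ICML*, 2008.

B. Grimmer and D. Li. Some primal-dual theory for subgradient methods for strongly convex optimization. arXiv:2305.17323, 2023.

M. Ito. New results on subgradient methods for strongly convex optimization problems with a unified analysis. *Computational Optimization and Applications*, 65, 2016.

D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 159, 2016.

S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.

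F.-Y. Liao and Y. Zheng. Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806, 2026.

Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

A. Nemirovski and Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Computational Mathematics and Mathematical Physics*, 25, 1985.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 152, 2015.

A. Saha, X. Zhang, and S. V. N. Vishwanathan. Lower bounds for BMRM and faster rates for training SVMs. arXiv:0909.1334, 2009.

A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming*, 199, 2023.

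A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

C. H. Teo, S. V. N. Vishwanathan, A. Smola, and Q. V. Le. Bundle methods for regularized risk minimization. *Journal of Machine Learning Research*, 11:311–365, 2010.

M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. In *NeurIPS*, 2018.

Z. Zhu, Y. Zhang, and Y. Xia. Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204, 2026.

A. Zoll and B. Grimmer. Inexactly smooth performance estimation and new optimized gradient methods. Preprint, 2026.
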